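# Regularized Projection Matrix Approximation under Noise: Global Landscape and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized projection matrix approximation (RPMA) estimates a cluster structure by minimizing a linear function plus an entrywise penalty over the rank-$K$ projection matrices. The existing landscape theory requires the curvature of the penalty to be small compared with the eigengap. This excludes the $\ell_1$ penalty and becomes vacuous as the Huber parameter tends to zero. We show that no curvature condition is needed when the data are noisy.

For every fixed $K$ and every convex entrywise penalty, smooth or not, RPMA has exactly one local minimizer with high probability, provided that the slope of the penalty is small compared with the noise and the noise is small compared with the eigengap. The noise is what makes the landscape benign. Without it, an arbitrarily weak $\ell_1$ penalty creates spurious local minimizers. With it, they return once the penalty exceeds our bound by a constant factor, however large the eigengap is.

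For two communities, Gaussian noise and an exact boundedness penalty, we locate the transition at the normalized weight $\Phi^{-1}(3/4)$. At large eigengap, this penalty can reduce the error of spectral projection by up to $45.3\%$, and no more, before spurious minimizers appear.

## I. Introduction

Recovering $K$ communities from an affinity matrix $A\in\mathbb R^{n\times n}$ amounts to estimating the orthogonal projection $X^*$ onto the span of the community indicators. Spectral clustering uses the projection $X_{\rm spe}$ onto the $K$ leading eigenvectors of $A$. This ignores the fact that $X^*$ is sparse, nonnegative and entrywise bounded. Liang and Zhai [1] therefore study
$$
\min_{X\in\mathcal P_K}F_\lambda(X)=-2\langle A,X\rangle+\lambda\sum_{i,j}g(X_{ij}),\tag{1}
$$
where $\mathcal P_K$ is the manifold of rank-$K$ orthogonal projections. Problem (1) is nonconvex and is solved by local descent. The central question is thus whether it has *spurious* local minimizers, meaning local minimizers that are not global.

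The stability theory of [1] assumes $0\le g''\le\ell$, $|g'|\le M$ and $\lambda(\ell+2Mn)<2\eta_K$, where $\eta_K$ is the $K$-th eigengap of $A$. The behavior outside this range is left open there. For the Huber penalty $\ell=1/\delta$, so the range disappears as $\delta\to0$. Yet in the experiments of [1, Table I], descent breaks down at the same value $\lambda=0.08$ for every $\delta$ between $10^{-5}$ and $2\cdot10^{-3}$.

We show that for small $\delta$ the threshold is set by the noise level. A kink of the penalty can hold a row of $X$ in place only if it absorbs the noise acting on that row. A spurious minimizer needs a positive fraction of the rows to be held at once, since otherwise the signal moves the free rows. We prove that this is exponentially unlikely, simultaneously at all critical points.

Our contributions are the following.

- We prove that noisy RPMA has a unique local minimizer under a condition that involves only the slope of the penalty (Theorem 1). For each Huber parameter $\delta>0$, gradient projection with a small step then finds the global minimizer from almost every starting point (Corollary 1).
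- We prove that this condition has the optimal order for the $\ell_1$ penalty (Theorem 2). We also show that no permutation-invariant regularizer can both return $X^*$ exactly and have a benign landscape (Proposition 1).
- We show that the benign range contains a constant-factor gain over spectral projection (Proposition 2). For two communities and an exact boundedness penalty, we determine the threshold and the gain exactly (Theorem 3).

### A. Related works

Entrywise penalties on a projection matrix appear in sparse spectral clustering [2] and in bounded projection approximation [3]. The guarantees for these models concern convex relaxations [2], convergence to stationary points [3], [4], or small smooth perturbations [1].

Benign landscapes are known for smooth factorized formulations of two-community detection [5], [6] and for some nonsmooth rank-one factorizations [7], [8]. A standard proof transfers a benign landscape from the population objective to the empirical one [9]. Wang, Díaz and Jiang [10] showed that this transfer can fail without smoothness. We find the reverse phenomenon: the population objective has spurious minimizers, and the empirical one has none.

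Generic perturbations make nonsmooth critical points nondegenerate [11], but this does not remove local minimizers. The smoothed analysis of factorized semidefinite programs [12] needs a rank that grows with $n$. A strong random field trivializes certain smooth spherical landscapes [13].

Like [13], we count critical points by the Kac–Rice method. To avoid any bound on curvature, we combine it with an Alexandrov–Bakelman–Pucci volume estimate on a normal bundle, a device used by Brendle [14]. One step is a form of no-gaps delocalization [15]. Our spurious minimizers come from Spencer's discrepancy theorem [18] and from the symmetric binary perceptron [21]–[23].

## II. Penalties and Noise Model

We write $\mathbb S^n$ for the symmetric matrices and $J$ for the all-ones matrix. The operator, Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_1$. Eigenvalues are ordered decreasingly.

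### A. Entrywise Penalties

We work with half of the objective and allow the penalty to depend on the entry:
$$
f(X)=-\langle A,X\rangle+r(X),\qquad r(X)=\sum_{i,j}g_{ij}(X_{ij}).
$$
Here the functions $g_{ij}=g_{ji}:\mathbb R\to\mathbb R$ are convex and deterministic. Problem (1) is the case $g_{ij}=\lambda g/2$. The *slope* of the penalty is
$$
L=\max\{\|Z\|:\ X\in\mathcal P_K,\ Z\in\partial r(X)\subset\mathbb S^n\}.
$$
For the $\ell_1$ and Huber penalties, $L\le\lambda n/2$ regardless of $\delta$. The row-sum penalty $\|X\mathbf 1-\mathbf 1\|^2$ of [1] equals $n-\langle J,X\rangle$ on $\mathcal P_K$, so it only adds a multiple of $J$ to $A$.

### B. Signal and Noise

**Assumption 1.** There are $\alpha\in(0,\frac12]$, $\kappa\ge1$, $\sigma,\eta>0$ and a deterministic matrix $S\succeq0$ of rank $K$ such that:

1. Every principal submatrix of $S$ with at least $(1-\alpha)n$ rows has $K$-th eigenvalue at least $\eta$.
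2. The entries $A_{ij}$, $i\le j$, are independent and have densities bounded by $\kappa\sqrt n/\sigma$.

We put $E=A-S$ and work on the event $\|E\|\le\sigma$. The first condition says that the eigengap survives the deletion of a few nodes. The noise need not be centered or identically distributed.

*Block model.* Let $K\ge2$ and $K^2\mid n$, and let $C_1,\dots,C_K$ be communities of size $m=n/K$. Put $S_{ij}=p$ within communities and $S_{ij}=q$ between them, where $p>q\ge0$. The first condition holds with $\alpha=1/(2K)$ and $\eta=(p-q)m/2$. If the $E_{ij}$ are uniform on $[-\nu,\nu]$, the second holds with $\sigma=2\nu\sqrt n$ and $\kappa=1$, and $\|E\|\le\sigma$ with high probability.

*Discrete data.* Let $A_0$ be any fixed symmetric matrix with $\|A_0-S\|\le\sigma/2$, such as an adjacency matrix. Adding independent uniform variables of amplitude $\sigma/(4\sqrt n)$ to its entries gives the second condition with $\kappa=2$.

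## III. Local Geometry and Global Landscape

We first describe the critical points. We then show that the penalty is rarely stiff at any of them, and deduce the landscape theorem.

### A. First-Order Condition

A point $X\in\mathcal P_K$ is *critical* if $N=A-Z$ commutes with $X$ for some $Z\in\partial r(X)$. Every local minimizer is critical. We call $X$ *leading* if, in addition, it projects onto the $K$ leading eigenvectors of $N$ and $\gamma=\lambda_K(N)-\lambda_{K+1}(N)>0$.

For $X,Y\in\mathcal P_K$, put $\Delta=Y-X$ and $X^\perp=I-X$. Expanding $\Delta^2$ gives
$$
X\Delta X=-X\Delta^2X,\qquad X^\perp\Delta X^\perp=X^\perp\Delta^2X^\perp,\tag{2}
$$
and $\operatorname{tr}(X\Delta^2)=\operatorname{tr}(X^\perp\Delta^2)=\frac12\|\Delta\|_{\rm F}^2$. Hence the component of $\Delta$ normal to $\mathcal P_K$ at $X$ has nuclear norm $\|\Delta\|_{\rm F}^2$.

**Lemma 1 (Leading points are global).** *A leading critical point is the unique global minimizer of $f$.*

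*Proof.* By convexity of $r$ and (2),
$$
f(Y)-f(X)\ge-\langle N,Y-X\rangle\ge\tfrac\gamma2\|Y-X\|_{\rm F}^2.\qquad\blacksquare
$$

**Lemma 2 (Generic finiteness).** *For almost every $A$, the function $f$ has finitely many critical points. In particular, all its local minimizers are strict.*

*Proof.* We use Minty's parametrization. Fix $R>0$, and let $X,X'$ be critical for matrices $A,A'$ of norm at most $R$. Monotonicity of $\partial r$ and (2) give
$$
\langle A-A',X-X'\rangle\ge-2(R+L)\|X-X'\|_{\rm F}^2 .
$$
Put $Y=A+(2R+2L+1)X$ and define $Y'$ likewise. Then $\|X-X'\|_{\rm F}\le\|Y-Y'\|_{\rm F}$. So $X$ and $A$ are Lipschitz functions of $Y$, which ranges over a compact subset of $\mathbb S^n$. By the area formula, almost every $A$ has finitely many preimages $Y$. ∎

### B. Second-Order Condition

In this subsection Assumption 1 holds, the $g_{ij}$ are $C^2$, $Z=\nabla r$ and $L\le\sigma$.

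The Stiefel manifold $\mathrm{St}=\{U\in\mathbb R^{n\times K}:U^\top U=I\}$ has dimension $d=nK-K(K+1)/2$. We write $u_k$ and $v_k$ for the columns of $U$ and $V$. The tangent space $T_U$ is the orthogonal sum of the horizontal space $\{V:U^\top V=0\}$ and the span of
$$
V_{kl}=(u_le_k^\top-u_ke_l^\top)/\sqrt2,\qquad k<l.
$$
The normal space is $\{U\Sigma:\Sigma\in\mathbb S^K\}$. We write $\det_U$ for the determinant of a quadratic form restricted to $T_U$.

For $X=UU^\top$ and $\Xi=VU^\top+UV^\top$, define an operator $\mathcal H_U\succeq0$ on $\mathbb R^{n\times K}$ by
$$
\langle V,\mathcal H_UV\rangle=\tfrac12\sum_{i,j}g_{ij}''(X_{ij})\,\Xi_{ij}^2 .
$$
Then $\mathcal H_UV_{kl}=0$, and the derivative of $U\mapsto Z(UU^\top)U$ is $V\mapsto ZV+\mathcal H_UV$.

A *frame* of a critical point $X$ is a $U\in\mathrm{St}$ with $UU^\top=X$ and $Nu_k=\mu_ku_k$ for all $k$. For horizontal $V$ we have $\|\Xi\|_{\rm F}^2=2\|V\|_{\rm F}^2$. By (2), the Riemannian Hessian satisfies $\operatorname{Hess}f(X)[\Xi,\Xi]=2\langle V,\mathcal GV\rangle$, where the operator $\mathcal G$ on the horizontal space is defined by
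$$
\langle V,\mathcal GV\rangle=\sum_kv_k^\top(\mu_k-N)v_k+\langle V,\mathcal H_UV\rangle.\tag{3}
$$
If $\|E\|\le\sigma$, then $\|N-S\|\le2\sigma$. Each $\mu_k$ is then within $2\sigma$ of an eigenvalue $\theta_k$ of $S$, and we say that the frame has *type* $\theta=(\theta_1,\dots,\theta_K)$. There are at most $(K+1)^K$ types.

The next lemma is the main estimate. It requires no bound on $g_{ij}''$.

**Lemma 3 (Stiff critical points are rare).** *Let $n\ge K^2$, $s\ge13$ and $sL\le\sigma$. Fix a type $\theta$, a number $d_0\ge0$ and an operator $\mathcal Q\succeq0$ on $\mathbb R^{n\times K}$. Consider the event that $\|E\|\le\sigma$ and some critical point has a frame $U$ of type $\theta$ such that*

1. *$\|\mathcal QU\|_{\rm F}\le2\sigma/s$, and*
2. *$\mathcal H_U+\mathcal Q\succeq\sigma/2$ on a subspace of dimension at least $d_0$ of $\{V:U^\top V=0,\ Sv_k=\theta_kv_k\text{ for all }k\}$.*

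*This event has probability at most $(166\kappa)^{nK}(13/s)^{d_0}$.*

*Proof.* Put $\mathcal M_U=\mathcal H_U+\mathcal Q$. Let $\mathcal D$ multiply the $k$-th column by $D_k=2|S-\theta_k|+6\sigma$.

For a frame of type $\theta$, the matrices $N-\mu_k$ and $S-\theta_k$ differ by at most $4\sigma$ in norm. Hence $(N-\mu_k)^2\preceq2(S-\theta_k)^2+32\sigma^2\preceq D_k^2$. Since the square root is operator monotone,
$$
|N-\mu_k|\preceq D_k,\qquad\text{and also}\qquad\|(S-\theta_k)u_k\|\le4\sigma.\tag{4}
$$

*Step 1: amplifying the penalty.* Let $\xi_i\ge0$ be the eigenvalues of $\mathcal M_U$ relative to $\mathcal D$ on $T_U$. On the subspace in condition 2 we have $\mathcal D=6\sigma$, so at least $d_0$ of the $\xi_i$ are at least $1/12$. Therefore
$$
\frac{\det_U(\mathcal D+\mathcal M_U)}{\det_U(\mathcal D+s\mathcal M_U)}=\prod_i\frac{1+\xi_i}{1+s\xi_i}\le\Big(\frac{13}s\Big)^{d_0}.\tag{5}
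$$
Let $\Omega$ be the set of $U\in\mathrm{St}$ that satisfy (5), condition 1 and the second inequality of (4). This set is compact and deterministic, and it contains every frame in question.

*Step 2: the Kac–Rice bound.* Let $\mathcal N_U$ be the space of symmetric matrices for which every $u_k$ is an eigenvector. It has codimension $d$ in $\mathbb S^n$. A matrix $A$ has a critical point with frame $U$ exactly when
$$
A=\Psi(U,N):=N+Z(UU^\top)\quad\text{for some }N\in\mathcal N_U .
$$

We compute the Jacobian of $\Psi$ with respect to $dU\,dN$. Variations of $N$ map isometrically onto $\mathcal N_U$. A variation $V=\Gamma U$ of $U$, with $\Gamma$ skew, changes $\Psi$ by $[\Gamma,N]+\nabla^2r[\Xi]$ modulo $\mathcal N_U$. There are two cases.

- For $V=V_{kl}$, the change is $(\mu_k-\mu_l)(u_ku_l^\top+u_lu_k^\top)/\sqrt2$.
- For horizontal $V$, its component tangent to $\mathcal P_K$ is $(\mathcal GV)U^\top+U(\mathcal GV)^\top$.

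The derivative is thus block triangular, and
$$
\operatorname{Jac}\Psi=2^{K(n-K)/2}\,|\det\mathcal G|\prod_{k<l}|\mu_k-\mu_l| .
$$
Let $\mathcal A$ multiply the $k$-th column by $|N-\mu_k|$. This operator preserves the horizontal space, where $\pm\mathcal G\preceq\mathcal A+\mathcal H_U$. Also $\mathcal AV_{kl}=|\mu_k-\mu_l|V_{kl}$. By (4), on the pairs $(U,N)$ in question,
$$
\operatorname{Jac}\Psi\le2^{nK/2}\det\nolimits_U(\mathcal A+\mathcal H_U)\le2^{nK/2}\det\nolimits_U(\mathcal D+\mathcal M_U).
$$

We use the following result [16, Theorem 1.1]. If a random vector has independent coordinates with densities at most $b$, then its projection onto any $d$-dimensional subspace has density at most $(\sqrt2b)^d$. We apply it in the orthonormal coordinates $A_{ii}$ and $\sqrt2A_{ij}$.

We may assume that $A$ has a continuous density. Indeed, adding small independent Gaussians preserves Assumption 1 and approximates the law of $A$ in total variation. By Fatou's lemma, the integral of the density over *every* translate of $\mathcal N_U$ is then at most $(\sqrt2\kappa\sqrt n/\sigma)^d$. The area formula and (5) bound the probability of our event by
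$$
(2\kappa)^{nK}\Big(\frac{\sqrt n}\sigma\Big)^d\Big(\frac{13}s\Big)^{d_0}\int_\Omega\det\nolimits_U(\mathcal D+s\mathcal M_U)\,dU.\tag{6}
$$

*Step 3: bounding the integral by a volume.* For $U\in\Omega$ and $\Sigma\in\mathbb S^K$ with $\|\Sigma\|_{\rm F}\le\sigma$, define
$$
\Theta(U,\Sigma)=(\mathcal D+2\sigma)U+sZ(UU^\top)U+s\mathcal QU+U\Sigma .
$$
Variations of $\Sigma$ map isometrically onto the normal space. Since $s\|Z\|\le\sigma$ and $\|\Sigma\|\le\sigma$, the derivative in $U$, compressed to $T_U$, is symmetric and dominates $\mathcal D+s\mathcal M_U$. Hence $\operatorname{Jac}\Theta\ge\det_U(\mathcal D+s\mathcal M_U)$.

The map $\Theta$ is injective. To see this, take two arguments and put $Y=U-U'$. Direct expansion gives
$$
\begin{aligned}
2\langle ZU-Z'U',Y\rangle&=\langle Z-Z',X-X'\rangle+\langle(Z+Z')Y,Y\rangle\ge-2L\|Y\|_{\rm F}^2,\\
2\langle U\Sigma-U'\Sigma',Y\rangle&=\langle\Sigma+\Sigma',Y^\top Y\rangle\ge-2\sigma\|Y\|_{\rm F}^2 .
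\end{aligned}
$$
Thus $\langle\Theta-\Theta',Y\rangle\ge6\sigma\|Y\|_{\rm F}^2$. Equal values force $U=U'$, and then $\Sigma=\Sigma'$.

By the definition of $\Omega$, the four terms of $\Theta$ have norms at most $16\sigma\sqrt K$, $\sigma\sqrt K$, $2\sigma$ and $\sigma$. So the image lies in a ball of radius $20\sigma\sqrt K$ in $\mathbb R^{nK}$, whose volume is at most $(83\sigma/\sqrt n)^{nK}$. The admissible $\Sigma$ have volume at least $(\sigma/\sqrt n)^{K(K+1)/2}$, because $n\ge K^2$. By change of variables, the integral in (6) is at most $83^{nK}(\sigma/\sqrt n)^d$. ∎

### C. Global Landscape

**Theorem 1 (Noise removes spurious minimizers).** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $n\ge\max\{K^2,18K/\alpha\}$, and put $c=(2\kappa)^{-CK/\alpha}$. Suppose that*
$$
L\le c\,\sigma\qquad\text{and}\qquad\sigma\le c\,\eta .
$$
*Then, with probability at least $1-e^{-n}-\mathbb P(\|E\|>\sigma)$:*

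1. *The function $f$ has exactly one local minimizer on $\mathcal P_K$.*
2. *If all $g_{ij}$ are $C^2$, or all are $C^1$ and piecewise quadratic with finitely many pieces, then the Hessian at every other critical point exists and has an eigenvalue at most $-c\eta$.*

*Proof.* We first take $g_{ij}\in C^2$ and assume only that $L\le\sigma/s$ and $\sigma\le\eta/(24s^2)$, with $s$ chosen below.

Let $\|E\|\le\sigma$, and let $U$ be a frame of type $\theta$ of a critical point that is not leading. Call $k$ *weak* if $\theta_k=0$. There is a weak index. Otherwise every $\mu_k\ge\eta-2\sigma>2\sigma\ge\lambda_{K+1}(N)$, and the point would be leading. Put $d_0=\alpha n/3-2K$. We exclude two events.

*(a) Many rows are stiff.* For a weak $k$, let $B\in\mathbb S^n$ be the matrix of the form $v\mapsto\langle ve_k^\top,\mathcal H_U(ve_k^\top)\rangle$. This form is a sum of squares, each involving at most two coordinates of $v$. Therefore
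$$
0\preceq B\preceq2\operatorname{diag}(B).\tag{7}
$$
Suppose that $B_{ii}>\sigma$ for more than $\alpha n$ indices. Rescale the corresponding principal submatrix to have unit diagonal. By (7), its eigenvalues lie in $[0,2]$, and their mean is one. So at least a third of them are at least $1/2$.

Hence $B\succeq\sigma/2$ on a subspace of dimension at least $\alpha n/3$. Intersecting it with $\ker S\cap\ker U^\top$ puts us in the event of Lemma 3 with $\mathcal Q=0$.

*(b) The weak columns are localized.* For $|\mathcal I|\ge(1-\alpha)n$, let $P_{\mathcal I}$ project onto the vectors of $\ker S$ supported in $\mathcal I$. Suppose that $\|P_{\mathcal I}Uz\|\le1/s$ for some such $\mathcal I$ and some unit vector $z\in\mathbb R^K$ supported on the weak indices.

Replace $z$ by a nearest point of a fixed $1/s$-net of these unit vectors, of size at most $(3s)^K$. Then $\|P_{\mathcal I}Uz\|\le2/s$. Put $\mathcal QV=\sigma P_{\mathcal I}Vzz^\top$. Condition 1 of Lemma 3 holds. Condition 2 holds on the matrices $wz^\top$ with $w\in\operatorname{ran}P_{\mathcal I}\cap\ker U^\top$, which form a space of dimension at least $(1-\alpha)n-2K\ge d_0$.

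We sum the bound of Lemma 3 over types, sets $\mathcal I$ and net points. For an absolute constant $C_1$, the probability that (a) or (b) occurs at any critical point is at most
$$
(C_1\kappa)^{nK}(13/s)^{d_0-K}\le(C_1\kappa)^{nK}(13/s)^{\alpha n/6}.
$$
This is at most $e^{-n}$ for $s=13(eC_1\kappa)^{6K/\alpha}$.

*A direction of negative curvature.* Suppose that neither event occurs. Fix a weak $k$ and put $\mathcal I=\{i:B_{ii}\le\sigma\}$, so that $|\mathcal I|\ge(1-\alpha)n$. Let $\mathcal V$ be the range of the principal submatrix $S_{\mathcal I\mathcal I}$, viewed as a $K$-dimensional space of vectors supported in $\mathcal I$. It is orthogonal to $\operatorname{ran}P_{\mathcal I}$.

Let $U_0$ consist of the weak columns. Since (b) fails, the least singular value of $P_{\mathcal I}U_0$ exceeds $1/s$. So there is a linear map $w:\mathcal V\to\operatorname{ran}P_{\mathcal I}$ with
$$
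U_0^\top(y+w(y))=0,\qquad\|w(y)\|\le s\|y\| .
$$
At most $K-1$ columns are not weak. Hence some nonzero $y\in\mathcal V$ makes $v=y+w(y)$ orthogonal to every column of $U$. This vector is supported in $\mathcal I$, and
$$
v^\top Sv=y^\top Sy\ge\eta\|y\|^2\ge\frac{\eta}{2s^2}\|v\|^2 .
$$
For $V=ve_k^\top$, (3) and (7) now give
$$
\langle V,\mathcal GV\rangle\le\Big(2\sigma+2\sigma-\frac\eta{2s^2}+2\sigma\Big)\|v\|^2\le-\frac\eta{4s^2}\|v\|^2 .
$$
With Lemma 1, this proves both claims in the $C^2$ case. We choose $C$ so that $c\le1/(24s^2)$.

*Nonsmooth penalties.* Convolve each $g_{ij}$ with a smooth even probability density supported in $[-1/j',1/j']$. The resulting objectives $f_{j'}$ converge uniformly to $f$. Limits of their penalty gradients are subgradients of $r$, so their slopes are eventually at most $\sigma/s$. By Fatou's lemma, with the stated probability the conclusions above hold for infinitely many $j'$.

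Suppose that $f$ had two local minimizers. Almost surely both are strict, by Lemma 2. Then $f_{j'}$ would have two local minimizers for all large $j'$ (compare [7]). This contradiction proves the first claim.

Finally, let the $g_{ij}$ be $C^1$ and piecewise quadratic. Each entry of $UU^\top$ is a nonconstant analytic function on the connected manifold $\mathrm{St}$. So the frames with an entry at a breakpoint form a null set. As $\Psi$ is locally Lipschitz, almost surely no critical point has such an entry.

Away from the breakpoints, the convolution eventually leaves $g_{ij}'$ and $g_{ij}''$ unchanged. Each critical point of $f$ is therefore critical for $f_{j'}$, with the same $N$ and the same Hessian, for all large $j'$. The second claim follows. ∎

The Huber, boundedness and nonnegativity penalties of [1] are all $C^1$ and piecewise quadratic. Let $R_{\mathcal P_K}$ denote the nearest-point projection onto $\mathcal P_K$.

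**Corollary 1 (Global convergence).** *For such penalties, almost surely on the event of Theorem 1, the following holds for every sufficiently small step $a>0$. From almost every starting point, the iterates of*
$$
T(X)=R_{\mathcal P_K}\big(X-a\operatorname{grad}f(X)\big)
$$
*converge to the global minimizer.*

*Proof.* We follow [17]. The gradient is Lipschitz, so for small $a$ each step decreases $f$ by at least $\frac a2\|\operatorname{grad}f\|_{\rm F}^2$. Gradients and step lengths thus tend to zero. Since there are finitely many critical points, every orbit converges to one of them.

Near a critical point other than the minimizer, $T$ is a smooth local diffeomorphism whose derivative has an eigenvalue above one. By the center-stable manifold theorem, the points whose orbits stay in a small neighborhood of it form a null set. The map $T-\mathrm{id}$ has Lipschitz constant $O(a)$, so $T$ is bi-Lipschitz and preimages of null sets are null. ∎

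**Remark.** The admissible step depends on the Huber parameter $\delta$. The admissible range of $\lambda$ and the curvature bound $-c\eta$ do not.

## IV. Spurious Minimizers above the Noise Level

This section concerns the block model. A partition $T_1,\dots,T_K$ is *transversal* if $|T_b\cap C_a|=n/K^2$ for all $a,b$. Such a partition carries no information about the communities.

### A. Sparsity Penalty

**Theorem 2 (Optimality of the slope condition).** *There is a constant $C_K$ with the following property. Let $q<p\le2q$, let $E$ be any symmetric matrix with $|E_{ij}|\le\nu\le q/4$, and let $g(x)=|x|$. If*
$$
C_K\,\nu/\sqrt n<\lambda\le q/2,
$$
*then (1) has a strict local minimizer that is block diagonal along a transversal partition. It is spurious whenever $(p-q)m>4\|E\|$.*

*Proof.* Implied constants depend only on $K$ until the last part of the argument. Put $B=A-\frac\lambda2J$. Its entries lie in $[q/2,3q]$, and
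$$
f(X)=-\langle B,X\rangle+\lambda\|X_-\|_1,
$$
where $X_-$ is the entrywise negative part.

*Choice of the partition.* Let $B\varphi=\beta\varphi$ be the Perron pair, with $\sum_j\varphi_j=n$. Then $qn/2\le\beta\le3qn$ and $1/6\le\varphi_j\le6$. If $j,j'$ lie in the same community, then $|\varphi_j-\varphi_{j'}|\le4\nu/q$. So $B_{ij}\varphi_j$ is a number depending only on $i$ and the community of $j$, plus a term $\Delta_{ij}$ with $|\Delta_{ij}|\le24\nu$.

Spencer's theorem [18], in its linear-discrepancy form [19], states the following. If a matrix $M$ has at most $2n$ rows and columns and entries in $[-1,1]$, then every $y$ with entries in $[0,1]$ has a $0/1$ rounding $z$ with $\|M(z-y)\|_\infty=O(\sqrt n)$.

Apply it to the rows of $\Delta/(24\nu)$, omitted if $\nu=0$, together with the community indicators. Obtain $T_1$ by rounding the constant vector $1/K$. Obtain $T_2$ by rounding $1/(K-1)$ on the remaining indices, and so on. Moving $O(\sqrt n)$ indices then makes the partition transversal. With $\varepsilon=\nu/(q\sqrt n)$, we get
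$$
\sum_{j\in T_b}B_{ij}\varphi_j=\frac\beta K\varphi_i\,\big(1+O(\varepsilon)\big)\quad\text{for all }i,b.\tag{8}
$$
Here $\varepsilon\le1/(2C_K)$ is small.

*The candidate.* Write $B_{ab}$ for the blocks of $B$ along this partition. Let $v_a$ be the unit Perron vector of $B_{aa}$. Its entries are within a factor $6$ of each other. Put $X_0=\bigoplus_av_av_a^\top$.

Hilbert's projective metric on positive vectors is $d_H(y,z)=\log\max_{i,j}(y_iz_j/y_jz_i)$. By Birkhoff's theorem [20], a matrix with entries in $[q/2,3q]$ contracts $d_H$ by the factor $5/7$. So (8) gives $d_H(v_a,\varphi|_{T_a})=O(\varepsilon)$, and then $d_H(B_{ab}v_b,v_a)=O(\varepsilon)$. Hence, for some scalars $\beta_{ab}$,
$$
B_{ab}v_b=\beta_{ab}v_a+e_{ab},\qquad\|e_{ab}\|_\infty=O(\nu).\tag{9}
$$

*Local minimality.* Fix all the data and let $X\to X_0$ in $\mathcal P_K$. Write $X=D+Y$, where $D$ is the block-diagonal part. The off-diagonal blocks of $X^2=X$ give
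$$
Y_{ab}=v_av_a^\top Y_{ab}+Y_{ab}v_bv_b^\top+o(\|Y\|_1).
$$
In particular, $v_a^\top Y_{ab}v_b=o(\|Y\|_1)$. The entries of $v_av_b^\top$ are within a factor $36$ of each other, so $\|Y_-\|_1\ge(\frac1{37}-o(1))\|Y\|_1$. By (9), we also have $\langle B,Y\rangle\le(C_K'\nu/\sqrt n+o(1))\|Y\|_1$.

The diagonal blocks of $X^2=X$ show that each $D_{aa}$ is within $o(\|Y\|_1)$ of a rank-one projection $w_aw_a^\top$. Therefore
$$
f(X)-f(X_0)\ge\sum_a\big(v_a^\top B_{aa}v_a-w_a^\top B_{aa}w_a\big)+\Big(\frac\lambda{37}-\frac{C_K'\nu}{\sqrt n}-o(1)\Big)\|Y\|_1 .
$$
Perron eigenvalues are simple. So for large $C_K$, the right side is positive for all $X\ne X_0$ near $X_0$.

Finally, if $E=0$, then $\lambda_1(B_{aa})=(p-q)m/K+(q-\lambda/2)m$. For general $E$, Weyl's inequality therefore gives
$$
f(X_0)-f(X^*)\ge(K-1)(p-q)m-2K\|E\|.
$$
This is positive when $(p-q)m>4\|E\|$. ∎

**Remark.** Take uniform noise on $[-\nu,\nu]$, with $4\nu\le q$ and $C_K\nu/\sqrt n\le p-q\le q$ for a large $C_K$. By Theorems 1 and 2, with high probability the $\ell_1$ model has

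- a unique local minimizer if $\lambda\le c_K\nu/\sqrt n$, and
- a spurious local minimizer if $C_K\nu/\sqrt n<\lambda\le q/2$.

The scale $\nu/\sqrt n$ does not involve the eigengap. For $\nu=0$, every $\lambda\in(0,q/2]$ gives a spurious minimizer. These minimizers are strict, so they persist for the Huber penalty with small $\delta$. The lower bounds on $q$ can always be met by adding the row-sum penalty, which raises $p$ and $q$ equally.

### B. General Regularizers

No other choice of regularizer reconciles exact recovery with a benign landscape.

**Proposition 1 (Exact recovery forces spurious minimizers).** *Let $r:\mathcal P_K\to\mathbb R$ be any function invariant under relabeling of the nodes. Let $E$ have a density with the same invariance, and let $X'$ be the cluster projection of a fixed transversal partition. Then*
$$
\mathbb P(X'\text{ is a strict local minimizer of }f)\ge\mathbb P(X^*\text{ is a local minimizer of }f).
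$$
*Moreover, $f(X')>f(X^*)$ whenever $(p-q)m>2\|E\|$.*

*Proof.* Let $\Pi$ project onto the tangent space at $X^*$. Let $\mathcal C$ be the convex set of tangent vectors $G$ such that
$$
r(X)\ge r(X^*)+\langle G,X-X^*\rangle-o(\|X-X^*\|_{\rm F}).
$$
Since $S$ commutes with $X^*$, local minimality of $X^*$ implies $\Pi E\in\mathcal C$. The boundary of a convex set is null, so $\Pi E$ is then almost surely an interior point. In that case $f$ grows at least linearly near $X^*$.

We have $X^*X'=J/n$, so $S$ also commutes with $X'$. A relabeling maps $X^*$ to $X'$ and preserves both $r$ and the law of $E$. The interior condition therefore has the same probability at $X'$ as at $X^*$. Finally, $r(X')=r(X^*)$ gives
$$
f(X')-f(X^*)\ge(K-1)\big((p-q)m-2\|E\|\big).\qquad\blacksquare
$$

## V. Recovery Accuracy and a Sharp Threshold

We now take $A=\eta X^*+W$. The matrix $W$ is symmetric with independent centered Gaussian entries, of variance $1/n$ off the diagonal and $2/n$ on it. Thus $\|W\|\le3$ with high probability, and $\sqrt nWy\sim N(0,I+yy^\top)$ for every unit vector $y$.

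Let $\xi$ be standard normal with distribution function $\Phi$, and put
$$
\varrho(t)=\mathbb E(|\xi|-t)_+^2 .
$$
As before, $\Pi$ projects onto the tangent space at $X^*$.

### A. Recovery Error

**Lemma 4 (Two-sided error bound).** *Put $b=\|W\|+L$ and assume $\eta\ge12\sqrt K\,b$. Then the global minimizer $\widehat X$ is leading, and its subgradient $\widehat Z$ satisfies*
$$
\frac{\|\Pi(W-\widehat Z)\|_{\rm F}}{\eta+2b}\le\|\widehat X-X^*\|_{\rm F}\le\min_{Z\in\partial r(X^*)}\frac{\|\Pi(W-Z)\|_{\rm F}}{\eta-2b}.
$$

*Proof.* Put $\Delta=\widehat X-X^*$ and $N=A-\widehat Z$, and let $Z\in\partial r(X^*)$. Optimality gives
$$
\tfrac\eta2\|\Delta\|_{\rm F}^2\le\langle W-Z,\Delta\rangle\le b\sqrt{2K}\,\|\Delta\|_{\rm F},
$$
so $\|\Delta\|_{\rm F}\le1/4$. On the range of $\widehat X$ we then have $N\succeq3\eta/4-b>b\ge\lambda_{K+1}(N)$. Hence $\widehat X$ is leading, with gap at least $\eta-2b$.

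By (2) and monotonicity of $\partial r$,
$$
\tfrac{\eta-2b}2\|\Delta\|_{\rm F}^2\le\langle N,\Delta\rangle\le-\tfrac\eta2\|\Delta\|_{\rm F}^2+\|\Pi(W-Z)\|_{\rm F}\|\Delta\|_{\rm F}+b\|\Delta\|_{\rm F}^2 .
$$
This is the upper bound. For the lower bound,
$$
\|\Pi(W-\widehat Z)\|_{\rm F}=\|[N,X^*]\|_{\rm F}=\|[N,\Delta]\|_{\rm F}\le(\eta+2b)\|\Delta\|_{\rm F}.\qquad\blacksquare
$$

**Proposition 2 (Gain of the sparsity penalty).** *Fix $K\ge2$ and $t>0$. Let $X^*$ have $K$ equal blocks, and take $g(x)=|x|$ and $\lambda=4t\sqrt K/n$. For large $\eta$,*
$$
\frac{\|\widehat X-X^*\|_{\rm F}^2}{\|X_{\rm spe}-X^*\|_{\rm F}^2}\le\frac{1+(K-1)\varrho(t)}K+O(1/\eta)+o_{\mathbb P}(1).
$$

*Proof.* Let $u_a$ be the normalized indicator of $C_a$, put $h_{ia}=\sqrt n(Wu_a)_i$, and let $\psi$ clip to $[-t,t]$. Define $Z\in\partial r(X^*)$ by $Z_{ij}=\lambda/2$ within communities and
$$
Z_{ij}=\frac{\psi(h_{ia'})+\psi(h_{ja})}{\sqrt{nm}}\qquad(i\in C_a,\ j\in C_{a'},\ a\ne a').
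$$
Up to a vector that is constant on communities, $\sqrt n(W-Z)u_a$ has entries $h_{ia}$ on $C_a$ and $h_{ia}-\psi(h_{ia})$ elsewhere. The law of large numbers gives
$$
\|\Pi(W-Z)\|_{\rm F}^2\le2\big(1+(K-1)\varrho(t)\big)+o_{\mathbb P}(1),\qquad\|\Pi W\|_{\rm F}^2=2K+o_{\mathbb P}(1).
$$
Apply Lemma 4 to this penalty and to $r=0$. ∎

Here $L\le2t\sqrt K$ and $\varrho(t)<1$. For a small fixed $t$ and large $\eta$, the landscape is therefore benign and the error falls by a factor independent of $n$.

### B. Two Communities

After the all-ones direction is removed, two equal communities correspond to $K=1$ and $X^*=xx^\top$, where $x\in\mathcal Y=\{\pm1/\sqrt n\}^n$ and $n$ is even. We use
$$
r(X)=t\sum_i|X_{ii}-1/n| .\tag{10}
$$
On $\mathcal P_1$, this vanishes exactly when all $|X_{ij}|\le1/n$. It is thus a nonsmooth penalty for the boundedness constraint, with slope $L=t$. Put
$$
t_*=\Phi^{-1}(3/4)=0.6744\ldots,\qquad\text{so that}\quad\mathbb P(|\xi|\le t_*)=\tfrac12 .
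$$

We use Anderson's inequality: adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set. The next lemma carries the perceptron threshold over to symmetric matrices and balanced signs.

**Lemma 5 (Balanced vectors of small discrepancy).** *If $t>t_*$, then with high probability some $y\in\mathcal Y$ satisfies $y\perp x$ and $\sqrt n\|Wy\|_\infty<t$.*

*Proof.* By sign symmetry, we may take $x=\mathbf 1/\sqrt n$. Fix $t'\in(t_*,t)$ and put $p_1=\mathbb P(|\xi|\le t')>1/2$. Let $p_2(\beta)\ge p_1^2$ be the standard Gaussian measure of
$$
\mathcal R_\beta=\{(z,z'):|\sqrt\beta z\pm\sqrt{1-\beta}\,z'|\le t'\}.
$$
The second-moment bound for the symmetric perceptron ([21], [22]; see [23, Theorem 3.7 and (24)]) states that, for some $a>1$,
$$
\sum_{j=0}^n2^{-n}\binom nj\Big(\frac{p_2(j/n)}{p_1^2}\Big)^{an}=O(1).\tag{11}
$$

Call $y$ *good* if $\sqrt n\|Wy\|_\infty\le t'$. The density of $N(0,I+yy^\top)$ is at least $2^{-1/2}$ times the standard density. So each $y$ is good with probability at least $p_1^n/\sqrt2$.

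Suppose that $y,y'$ agree in $\beta n$ coordinates. We claim that both are good with probability $O(p_2(\beta)^n)$. For $\beta\in\{0,1\}$ this is Anderson's inequality. Otherwise write $y,y'=\sqrt\beta\,w\pm\sqrt{1-\beta}\,w'$ with $w,w'$ orthonormal.

The covariance of $\sqrt n(Ww,Ww')$ has diagonal blocks $I+ww^\top$ and $I+w'w'^\top$, and upper off-diagonal block $w'w^\top$. It therefore dominates $I-\omega\omega^\top$, where $\omega=(w',-w)/\sqrt2$. For a standard Gaussian $G\in\mathbb R^{2n}$, Anderson's inequality bounds our probability by
$$
\mathbb P\big(G\in\mathcal R_\beta^n\mid\langle G,\omega\rangle=0\big)=\sqrt{2\pi}\,p_2(\beta)^n\,\pi_0 .
$$
Here $\pi_0$ is the density at zero of $\langle G,\omega\rangle$ given $G\in\mathcal R_\beta^n$.

Under this conditioning, the $n$ coordinate pairs are independent. Each one-dimensional marginal of a pair has density at most $4/\sqrt{2\pi}$, so its variance is bounded below. Hence $\langle G,\omega\rangle$ has variance bounded below. Its density is log-concave, so $\pi_0=O(1)$. This proves the claim.

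Two independent uniform balanced vectors agree in $j$ coordinates, $j$ even, with probability $\binom{n/2}{j/2}^2/\binom n{n/2}$. The ratio of this number to $2^{-n}\binom nj$ is $O(1)$ for $n/4\le j\le3n/4$, and is always $O(\sqrt n)$. Every fixed moment of the ratio under the binomial law is thus bounded.

By Hölder's inequality and (11), the second moment of the number of good balanced vectors is at most a constant times its squared mean. Consequently
$$
D=\min_{y\in\mathcal Y,\ y\perp x}\sqrt n\|Wy\|_\infty
$$
is at most $t'$ with probability bounded away from zero.

We finish as in [24]. Talagrand's inequality for Lipschitz functions of independent standard Gaussians [25] states that
$$
\operatorname{Var}D\le C\sum_e\frac{\|\partial_eD\|_{L^2}^2}{1+\log(\|\partial_eD\|_{L^2}/\|\partial_eD\|_{L^1})}.
$$
Almost everywhere, the gradient of $D$ in the standardized entries of $W$ has squared norm at most $2$ and is supported on one row. By permutation symmetry, each $\partial_eD$ is nonzero with probability at most $2/n$. So $\operatorname{Var}D=O(1/\log n)$. Chebyshev's inequality gives first $\mathbb ED\le t'+o(1)$, and then $D<t$ with high probability. ∎

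**Theorem 3 (Sharp landscape threshold).** *Fix $t>0$, use the penalty (10), and let $n\to\infty$.*

1. *If $t<t_*$ and $\eta\ge\eta_0(t)$, then with high probability $f$ has exactly one local minimizer.*
2. *If $t>t_*$ and $\eta>6$, then with high probability $f$ has a spurious strict local minimizer orthogonal to $X^*$.*
3. *For large $\eta$, the global minimizer satisfies*
$$
\frac{\|\widehat X-X^*\|_{\rm F}}{\|X_{\rm spe}-X^*\|_{\rm F}}=\sqrt{\varrho(t)}+O(1/\eta)+o_{\mathbb P}(1).
$$

*Proof.* We work on the event $\|W\|\le3$. Every subgradient $Z$ is diagonal, with $|Z_{ii}|\le t$.

1) Let $\eta>8$, and let $uu^\top$ be a local minimizer that is not leading. Then $Nu=\mu u$ with $|\mu|\le4$. With $h=\eta\langle x,u\rangle$, this reads
$$
(W-Z-\mu)u+hx=0,\tag{12}
$$
so $|h|\le8$.

Put $\mathcal I=\{i:u_i^2\ne1/n\}$, and let $v\perp u$ be a unit vector supported in $\mathcal I$. Move to $u\cos a+v\sin a$ with $a$ small. The penalty terms indexed by $\mathcal I$ are locally affine in $X$. Every other diagonal entry changes by $-\sin^2a/n$. So $f$ changes by at most
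$$
(\mu-v^\top Nv+2t)\sin^2a\le\big(10-\eta\langle v,x\rangle^2\big)\sin^2a .
$$
Local minimality therefore forces $\operatorname{dist}(x_{\mathcal I},\mathbb Ru_{\mathcal I})^2\le10/\eta$. Both $x_{\mathcal I}$ and $u_{\mathcal I}$ have squared norm $|\mathcal I|/n$. Hence $u$ is within $\varepsilon=\sqrt{20/\eta}$ of some $y\in\mathcal Y$.

Round $h$ and $\mu$ to multiples $h'$ and $\mu'$ of $\varepsilon$. By (12), the vector $\sqrt n(Wy+h'x-\mu'y)$ is within $10\varepsilon\sqrt n$ of the cube $[-t,t]^n$. For fixed $y,h',\mu'$ and any $b>0$, the inequalities of Anderson and Markov bound the probability of this event by
$$
\Big(e^{100b\varepsilon^2}\,\mathbb Ee^{-b(|\xi|-t)_+^2}\Big)^n .
$$
As $b\to\infty$, the expectation tends to $\mathbb P(|\xi|\le t)<1/2$. We choose $b$ large, and then $\eta_0$ so that the base is below $1/2$ for $\varepsilon=\sqrt{20/\eta_0}$. This value of $\varepsilon$ serves for all $\eta\ge\eta_0$. A union bound over the $2^n$ vectors $y$ and the boundedly many pairs $(h',\mu')$ shows that, with high probability, every local minimizer is leading. Lemma 1 completes this part.

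2) Take $y$ from Lemma 5. Then $Ay=Wy=Zy$ for a diagonal $Z$ with $\|Z\|<t$. For $u$ near $y$, (2) gives
$$
f(uu^\top)-f(yy^\top)\ge(t-\|Z\|)\sum_i|u_i^2-y_i^2|-O(\|u-y\|^2).
$$
The sum is at least $\|u-y\|/\sqrt n$, so $yy^\top$ is a strict local minimizer. It is spurious because $f(yy^\top)-f(xx^\top)\ge\eta-6>0$.

3) The set $\partial r(X^*)$ consists of all diagonal matrices of norm at most $t$, so it contains $\widehat Z$. By Lemma 4, $\eta^2\|\widehat X-X^*\|_{\rm F}^2$ equals $1+O(1/\eta)$ times
$$
\min_{Z\in\partial r(X^*)}\|\Pi(W-Z)\|_{\rm F}^2=\min_{a\in\mathbb R}\frac2n\sum_i\big(|(Wx)_i/x_i-a|-t\big)_+^2 .
$$
These convex functions of $a$ converge in probability to the even, coercive function $2\mathbb E(|\xi-a|-t)_+^2$. Their minimum thus tends to $2\varrho(t)$. For spectral projection we have $t=0$, and the limit is $2$. ∎

**Remark.** The function $\varrho$ is decreasing, and $\sqrt{\varrho(t_*)}=0.5466\ldots$ As $\eta\to\infty$, the penalty (10) therefore achieves any relative improvement below $45.3\%$ with a unique local minimizer. Any improvement above $1-\sqrt{\varrho(t_*)}$ comes with spurious minimizers.

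## VI. Conclusion

For nonsmooth and nearly nonsmooth penalties, the landscape of RPMA is governed by the ratio of the slope of the penalty to the noise. When the eigengap dominates the noise and this ratio is small, there is a unique local minimizer, whatever the curvature of the penalty. When the ratio is large, uninformative partitions can become local minimizers, whatever the eigengap.

Three questions remain. The constant in Theorem 1 is exponentially small in $K/\alpha$, and we do not know the true dependence. The proof needs noise with a density, so it covers Bernoulli graphs only after a random perturbation of the entries. Finally, for the $\ell_1$ penalty we have determined the order of the threshold but not its constant.
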